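# Minimax Resource Allocation with Continuous Variables: A Short Proof of the Optimality Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddad characterized the local minimum points of $\max_i f_i(x_i)$ when the variables have a fixed sum and range over nondegenerate intervals, and the functions $f_i$ are continuous and locally monomodal. A short, self-contained proof of his theorem is given under the same hypotheses. Each variable is subjected to one test: can it be raised, or lowered, so that its function lies below the current maximum? An allocation can be improved locally exactly when every variable passes the test in some direction and both directions occur. A single explicit transfer of resource then replaces the case analysis of the original proof. The companion criteria for local maxima and global extrema are also proved.

Categories and Subject Descriptors: G.1.6 [**Mathematics of Computing**]: Optimization

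General Terms: Theory

Additional Key Words and Phrases: Minimax allocation, local extrema, necessary and sufficient conditions, sublevel sets, multimodal functions

## 1. INTRODUCTION

Suppose that $L$ units of a divisible resource are shared among $n$ activities, and that activity $i$ incurs the cost $f_i(x_i)$ on receiving $x_i$ units. If performance is governed by the largest cost, as when a parallel job waits for its slowest processor, the problem is

$$\text{Optimize}\quad F(x)\equiv\max_i f_i(x_i) \tag{1}$$

$$\text{Subject to}\quad \Sigma_1^n x_i=L,\qquad \alpha_i\le x_i\le\beta_i . \tag{2}$$

The classical theory concerns monotone costs and rests on the principle of equalizing them [3], [5]. Brown studied the related knapsack sharing problem, in which the resource constraint is an inequality [1], and later treated multimodal functions by converting them to nondecreasing ones [2].

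Haddad [4] determined all the *local* extrema of (1)–(2), assuming continuity and a one-sided regularity property that he called local monomodality. His main result, Theorem 1 below, describes the local minimum points in terms of fifteen possible modes of behavior of $f_i$ at $x_i$. The only earlier proof we know is the one in [4]. Its length has two sources:

1. Separate treatment of the variables. Those attaining the maximum are isolated by a preliminary lemma on increments, and the others enter as a correction term.
2. Case analysis. The negation of the criterion is expanded into four alternatives. For each, usually with further subcases, a balance equation in several step sizes must be solved.

The proof given here avoids both. The inequality $F(y)<F(x)$ imposes the *same* requirement, $f_i(y_i)<F(x)$, on every variable. The criterion therefore depends only on two sets of indices: the variables that can meet this requirement by moving up, and those that can meet it by moving down. The balance equation is then solved once, by formula (5).

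The theorems and the classification of modes are due to Haddad. The description of a minimax problem through its sublevel sets is standard. So is the observation that, between two allocations with the same total, some variable rises and another falls; it underlies the equalization principle and is also used in [4]. The plan of lowering all the largest costs at once while preserving the total is likewise that of [4]. Our contribution is the reduction to two sets and the resulting proof. No result of the works cited is used in it.

## 2. DEFINITIONS AND PRELIMINARY ANALYSIS

### 2.1 Problem Formulation

Let $N=\{1,\dots,n\}$, and let $C$ be the set of points satisfying (2), assumed nonempty. It is compact and convex. The *attainable bounds* are

$$a_i\equiv\min_{x\in C}x_i,\qquad b_i\equiv\max_{x\in C}x_i .$$

Since $[a_i,b_i]\subseteq[\alpha_i,\beta_i]$, a point belongs to $C$ exactly when its components sum to $L$ and $x_i\in[a_i,b_i]$ for all $i$. All extrema below are taken relative to $C$ and need not be strict.

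The following assumptions hold in all the theorems.

(A1) $a_i<b_i$ for every $i$. In particular $n\ge2$, since $C$ is a single point when $n=1$.

(A2) Each $f_i$ is continuous on $[a_i,b_i]$ and *locally monomodal*. This means that, on each side of each $t\in[a_i,b_i]$ to which the interval extends, $f_i$ is constant or strictly monotone on some closed interval of positive length with end-point $t$.

These are the hypotheses of [4]. There (A1) is implicit: every variable is required to have one of the fifteen modes, and a variable with $a_i=b_i$ has none.

### 2.2 Modes and Peak Indices

Fix $x\in C$. By (A2), the difference $f_i(t)-f_i(x_i)$ has a constant sign, $+$, $0$ or $-$, for $t$ slightly to the right of $x_i$. The same is true on the left. We write NA for a side that lies outside $[a_i,b_i]$. The pair of signs is the *mode* of $i$, numbered as in [4].

| | right $0$ | right $+$ | right NA | right $-$ |
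|---|:-:|:-:|:-:|:-:|
| **left $0$** | 1 | 2 | 7 | 12 |
| **left $+$** | 3 | 4 | 8 | 13 |
| **left NA** | 5 | 6 | none | 14 |
| **left $-$** | 9 | 10 | 11 | 15 |

TABLE 1. The fifteen modes.

Call $i$ a *peak* index if $f_i(x_i)=F(x)$, and a *nonpeak* index otherwise. The corresponding components form the sets denoted by $X$ and $\bar X$ in [4]. The conditions appearing in the main theorem are:

$(C_1)$ Some peak index has one of the modes $1,\dots,8$.

$(C_2)$ Every peak index has mode 9, 10 or 11, and every nonpeak index has mode 7, 8 or 11.

$(C_3)$ Every peak index has mode 12, 13 or 14, and every nonpeak index has mode 5, 6 or 14.

### 2.3 The Sets U and D

Say that a number $t$ is *low for* $i$ if $t\in[a_i,b_i]$ and $f_i(t)<F(x)$. Define

$$U\equiv\{i: x_i+u \text{ is low for } i \text{ for all sufficiently small } u>0\},$$

$$D\equiv\{i: x_i-u \text{ is low for } i \text{ for all sufficiently small } u>0\}.$$

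**LEMMA**

(i) *There is a $\delta>0$ such that, for every $i$ and every $u\in(0,\delta)$,*

$$x_i+u \text{ is low for } i\iff i\in U,\qquad x_i-u \text{ is low for } i\iff i\in D. \tag{3}$$

(ii) *Every nonpeak index belongs to $U\cup D$, and*

$$C_1\iff U\cup D\ne N,\qquad C_2\iff (U,D)=(\emptyset,N),\qquad C_3\iff (U,D)=(N,\emptyset).$$

PROOF

For a peak index, the points just to one side of $x_i$ are all low if the sign on that side is $-$, and none is low otherwise. For a nonpeak index, continuity shows that a point near $x_i$ is low exactly when it lies in $[a_i,b_i]$. There are finitely many indices, so (i) follows. The same two observations, together with Table 1, give:

| $i$ belongs to | peak index | nonpeak index |
|---|---|---|
| neither set | modes 1–8 | impossible, as $a_i<b_i$ |
| $D$ only | modes 9, 10, 11 | $x_i=b_i$: modes 7, 8, 11 |
| $U$ only | modes 12, 13, 14 | $x_i=a_i$: modes 5, 6, 14 |
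| both sets | mode 15 | $a_i<x_i<b_i$ |

The first three rows give (ii). ∎

## 3. MAIN RESULTS

### 3.1 Local Minima

**THEOREM 1**

*Under* (A1) *and* (A2), *a point $x\in C$ is a local minimum point of $F$ if and only if one of the mutually exclusive conditions $C_1$, $C_2$, $C_3$ holds.*

PROOF

By part (ii) of the Lemma, the conditions exclude one another, and all three fail exactly when

$$U\cup D=N,\qquad U\neq\emptyset,\qquad D\neq\emptyset. \tag{4}$$

*Sufficiency:* Suppose $x$ is not a local minimum point. Choose $y\in C$ with $F(y)<F(x)$ and $|y_i-x_i|<\delta$ for all $i$. Each $y_i$ is low for $i$. By (3), $y_i>x_i$ implies $i\in U$, and $y_i<x_i$ implies $i\in D$. If $y_i=x_i$, then $i$ is a nonpeak index and again belongs to $U\cup D$. Since $y$ and $x$ are distinct and have the same sum, some component rises and another falls. Thus (4) holds.

*Necessity:* Suppose (4) holds. Split $N$ into two nonempty sets $A\subseteq U$ and $B\subseteq D$. To do so, take $B=N\setminus U$ if this set is nonempty, and otherwise let $B$ consist of one element of $D$; then $A=N\setminus B$ is nonempty because $U\ne\emptyset$ and $n\ge2$. For $0<\varepsilon<\delta$, transfer the amount $\varepsilon$ from $B$ to $A$ in equal shares:

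$$y_i=x_i+\frac{\varepsilon}{|A|}\quad(i\in A),\qquad y_i=x_i-\frac{\varepsilon}{|B|}\quad(i\in B). \tag{5}$$

The sum is unchanged, and by (3) each $y_i$ is low for $i$. Hence $y\in C$ and $F(y)<F(x)$. As $\varepsilon$ is arbitrarily small, $x$ is not a local minimum point. ∎

This completes the proof of the main theorem. The remaining results of [4] are proved next, independently of it.

### 3.2 Local Maxima

**THEOREM 2**

*Under* (A1) *and* (A2), *a point $x\in C$ is a local maximum point of $F$ if and only if every peak index has one of the modes* 1, 5, 7, 9, 11, 12, 14, 15.

PROOF

These are the modes with no $+$ sign.

*Sufficiency:* For $y\in C$ near $x$, we have $f_i(y_i)\le F(x)$ for peak indices by hypothesis, and for nonpeak indices by continuity. Hence $F(y)\le F(x)$.

*Necessity:* Suppose a peak index $j$ has the sign $+$ on the right, so that $x_j<b_j$. Choose $z\in C$ with $z_j=b_j$. For all small $\varepsilon>0$, the point $y=x+\varepsilon(z-x)$ lies in $C$ and satisfies $F(y)\ge f_j(y_j)>F(x)$. So $x$ is not a local maximum point. If the $+$ is on the left, choose $z_j=a_j$ instead. ∎

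### 3.3 Global Minimum and Maximum Points

**THEOREM 3**

*Under* (A1) *and* (A2), *every global minimum point of $F$ is a local minimum point. A point $z\in C$ is a global minimum point if and only if $F(z)$ is the least value of $F$ on the set of local minimum points.*

PROOF

A point that minimizes $F$ over $C$ also minimizes it over each of its neighborhoods in $C$. Such a point exists because $F$ is continuous and $C$ is compact. The least value of $F$ on the local minimum points therefore exists and equals $\min_C F$. ∎

**THEOREM 4**

*Theorem 3 remains true with "maximum" in place of "minimum" and "greatest" in place of "least".*

PROOF

Apply the preceding argument to the continuous function $-F$. ∎

### 3.4 The Maximin Objective

The functions $-f_i$ satisfy (A2) whenever the $f_i$ do, and $\min_i f_i(x_i)=-\max_i[-f_i(x_i)]$. Theorems 1–4, applied to the $-f_i$, therefore describe the local and global extrema of $\min_i f_i(x_i)$, with minima and maxima interchanged.

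## 4. EXAMPLES

Take $n=3$, $L=3$, all intervals equal to $[0,2]$, and $f_1(t)=f_2(t)=t$. The table gives the outcome of the test for several choices of $f_3$ and $x$.

| $f_3(t)$ | $x$ | $U$ | $D$ | local minimum? |
|---|---|---|---|---|
| $1+\lvert t-1\rvert$ | $(1,1,1)$ | $\emptyset$ | $\{1,2\}$ | yes, by $C_1$ |
| $t/8$ | $(\frac12,\frac12,2)$ | $\emptyset$ | $N$ | yes, by $C_2$ |
| $t/8$ | $(1,1,1)$ | $\{3\}$ | $N$ | no |
| $1-\lvert t-1\rvert$ | $(1,1,1)$ | $\{3\}$ | $N$ | no |

The last two rows show why the case analysis disappears. Index 3 is a nonpeak index in one and a peak index of mode 15 in the other, but $U$ and $D$ are the same. In both rows (5) gives $y=(1-\varepsilon/2,\,1-\varepsilon/2,\,1+\varepsilon)$, with $F(y)=1-\varepsilon/2$ for small $\varepsilon>0$.

Local monomodality cannot simply be omitted. Let $g(u)=u\sin(1/u)$ with $g(0)=0$, the function used in [4] to illustrate its failure. Take $n=2$, $L=2$, both intervals equal to $[0,2]$, and $f_1(t)=f_2(t)=1+g(t-1)$. At $x=(1,1)$ the sets $U$ and $D$ are empty, so (4) fails. Yet $g$ is even, so $F(1+u,1-u)=1+g(u)$, and $x$ is not a local minimum point.

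## 5. CONCLUSIONS

For continuous, locally monomodal costs on nondegenerate attainable intervals, Haddad's three conditions are the three ways in which (4) can fail: some variable has no admissible direction, all variables can only move down, or all can only move up. In every other case the transfer (5) lowers the objective. The fifteen modes are needed only to translate this statement into the original terminology.
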